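\documentclass[aps,prl,twocolumn,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rG}{\rho_{\mathrm{Gibbs}}}

\begin{document}

\title{Reduced density matrices of Haar states:\\
GUE fluctuations from the volume of an ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Bauer, Bernard and Jin showed that, when a large quantum system is in a random pure state with unitarily invariant law, the reduced density matrix of a small sub-system fluctuates according to the Gaussian unitary ensemble (GUE). We prove this by computing the volume of an ellipsoid in two ways and applying Taylor's formula to each side. No character expansion, Wishart matrix or central limit theorem is used. One explicit inequality covers both a fixed sub-system and one that fills a fraction $f<1$ of the volume, and the same volume identity gives the decay of all higher cumulants. The inequality also gives Gaussian fluctuations around the micro-canonical mean for a state uniformly distributed in an energy shell. For a sub-system decoupled from a thermal bath at inverse temperature $\beta\neq0$, the Gibbs covariance proposed by these authors holds precisely for the observables that commute with the sub-system hamiltonian. We give the corrected covariance for the others.
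\end{abstract}

\maketitle

{\bf Introduction.--}
A small part of an isolated quantum system can look thermal while the whole remains in a pure state. Typicality accounts for this by showing that most states of a large energy shell have nearly the same reduced density matrix \cite{Goldstein,Popescu}. Bauer, Bernard and Jin \cite{BBJ} studied the law of the remaining fluctuations. For dynamics that are ergodic on the whole unitary group they found the Gaussian unitary ensemble (GUE), and they proposed a deformation of this law for dynamics that conserve energy.

Their proof expands a Harish-Chandra-Itzykson-Zuber integral in characters and takes the limit of a sum over partitions. The shortest proof we know of, also given in \cite{BBJ}, writes the reduced state as a normalised Wishart matrix and invokes the central limit theorem. The GUE approximation of such states is also used in \cite{ASY}, and Gaussian limits for a single expectation value are discussed in \cite{GallaySerre,CVZ,ReimannGemmer}.

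The purpose of this letter is to give a direct proof, in which one exact identity replaces these tools. The identity is classical. In the eigenbasis of the observable it is Watson's formula \cite{Watson}, also known as the Markov-Krein relation, see \cite{MergnyPotters}. The idea of extracting limit laws from it is due to Curry and Schoenberg \cite{CurrySchoenberg}, in their study of B-splines. Theirs is the closest earlier argument, because the law of an expectation value in a uniform pure state is a B-spline \cite{GallaySerre}. Here we read the identity directly as a volume, turn it into a non-asymptotic bound in a few lines, and deduce the GUE theorem in all its scaling regimes.

{\bf Ergodic dynamics and Gaussian fluctuations.--}
Let $\mathcal H_V=\mathcal H_v\otimes\mathcal H_{V\setminus v}$, with $N=\dim\mathcal H_V$ and $M=\dim\mathcal H_v$. The system starts in a pure state and evolves unitarily. As in \cite{BBJ}, ergodicity means that the steady law of its density matrix $\rho$ is invariant under $U(\mathcal H_V)$. Conjugating $\rho$ by an independent Haar unitary then leaves its law unchanged, so $\rho=|\psi\rangle\langle\psi|$ with $\psi$ uniform on the unit sphere. We write $\E$ for the expectation and set
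\[
\rho_v:=\Tr_{V\setminus v}\rho,\qquad
R_v:=\sqrt{NM}\,\Big(\rho_v-\frac{\id}{M}\Big).
\]
For an $M\times M$ matrix $a$, let $a_0:=a-\frac{\Tr a}{M}\id$ be its traceless part and $\|a\|$ its operator norm.

{\it Theorem. For all $N$, $M$ and every hermitian $a$,}
\begin{multline}\label{eq:main}
\Big|\,\E\big[e^{i\Tr aR_v}\big]-e^{-\frac12\Tr a_0^2}\Big|\\
\le\Big(\frac1{2N}+\frac{\|a_0\|}{3}\sqrt{\frac MN}\,\Big)\Tr a_0^2 .
\end{multline}
{\it The variable $\Tr a\rho_v$ has mean $\Tr a/M$ and variance}
\begin{equation}\label{eq:var}
\Var(\Tr a\rho_v)=\frac1{N+1}\Big(\frac{\Tr a^2}{M}-\Big(\frac{\Tr a}{M}\Big)^2\Big).
\end{equation}
{\it Its cumulant of order $p$ satisfies}
\begin{equation}\label{eq:cum}
|\kappa_p(\Tr a\rho_v)|\le C_p\,\|a\|^p/N^{p-1},
\end{equation}
{\it where $C_p$ depends only on $p$.}

The limit statements of \cite{BBJ} follow from \eqref{eq:main} by L\'evy's continuity theorem: in finite dimension, pointwise convergence of characteristic functions to a characteristic function implies convergence in law. Let $G$ be the hermitian $M\times M$ matrix with density proportional to $e^{-\frac12\Tr G^2}$, so that $G/\sqrt M$ is the GUE in its usual normalisation. Its traceless part $G_0$ has characteristic function $e^{-\frac12\Tr a_0^2}$. Hence, for $N\to\infty$ at fixed $M$,
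\begin{equation}\label{eq:GUE}
\sqrt N\,\Big(\rho_v-\frac{\id}{M}\Big)\ \xrightarrow{\ \mathrm{law}\ }\ \frac{G_0}{\sqrt M}.
\end{equation}
The limit differs from the GUE matrix $G/\sqrt M$ by the identity times a centred Gaussian number of standard deviation $1/M$. This difference vanishes when $M\to\infty$ in turn, which is the iterated limit in Eq.~(2) of \cite{BBJ}.

The two limits can also be taken together. If $M/N\to0$ and $\Tr a_0^2\to s^2<\infty$, the right side of \eqref{eq:main} tends to zero, because $\|a_0\|^2\le\Tr a_0^2$. Thus $\Tr aR_v$ converges to a centred Gaussian of variance $s^2$. In particular, when $M$ and $N/M$ both diverge, each $m\times m$ corner of $R_v$, with $m$ fixed, converges to the $m\times m$ matrix $G$. This includes a sub-system filling a fraction $0<f<1$ of the volume, for which $M=N^f$ and $\sqrt{NM}=N^{(1+f)/2}$. Moments and generating functions converge as well (Supplementary Material, A).

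Suppose next that the law of the pure state is carried by an energy shell and is invariant under the unitary group of that shell. Let $P$ be the projector on the shell and $\Omega:=\Tr P$. Set
\[
\bar\rho:=\frac{\Tr_{V\setminus v}P}{\Omega},\qquad
Y_v:=\sqrt\Omega\,(\rho_v-\bar\rho).
\]
We shall prove that, for any hamiltonian and every hermitian $a$,
\begin{equation}\label{eq:shell}
\Big|\,\E\big[e^{i\Tr aY_v}\big]-e^{-\frac12Q(a)}\Big|
\le\Big(\frac1{2\Omega}+\frac{2\|a\|}{3\sqrt\Omega}\Big)Q(a),
\end{equation}
where, with $\|\cdot\|_2$ the Hilbert-Schmidt norm,
\begin{multline}\label{eq:Q}
Q(a):=\Tr a^2\bar\rho-(\Tr a\bar\rho)^2\\
-\frac1\Omega\big\|(\id-P)(a\otimes\id)P\big\|_2^2
\end{multline}
lies between $0$ and $\|a\|^2$. The mean of $\Tr a\rho_v$ is $\Tr a\bar\rho$, its variance is $Q(a)/(\Omega+1)$, and \eqref{eq:cum} holds with $\Omega$ in place of $N$.

Eqs.~(5,6) of \cite{BBJ} have the Gibbs state in place of $\bar\rho$ and omit the last term of \eqref{eq:Q}. In that form the extension is not true for all observables, and we determine below when it holds.

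{\bf Fluctuations from the volume of an ellipsoid.--}
Let $B$ be a positive definite $N\times N$ matrix. We compute the volume of the ellipsoid $\{x\in\mathbb C^N:\langle x|B|x\rangle\le1\}$, relative to that of the unit ball. The ellipsoid is the image of the ball under $B^{-1/2}$, whose real Jacobian is $1/\Det B$. In polar coordinates, the same ratio is the average of the $2N$-th power of the radius, and the radius in the direction $\psi$ is $\langle\psi|B|\psi\rangle^{-1/2}$. Therefore
\begin{equation}\label{eq:volume}
\E\big[(\Tr B\rho)^{-N}\big]=\frac1{\Det B}.
\end{equation}

Let $A$ be hermitian and $u:=\Tr A\rho$. For small real $z$, the choice $B=\id-zA$ gives
\begin{equation}\label{eq:identity}
\E\big[(1-zu)^{-N}\big]=\frac1{\Det(\id-zA)}.
\end{equation}
Both sides are holomorphic in the strip $|\mathrm{Re}\,z|\,\|A\|<1$, so they agree there. The coefficients of $z$ and $z^2$ give
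\begin{equation}\label{eq:two}
\E[u]=\frac{\Tr A}{N},\qquad
\E[u^2]=\frac{\Tr A^2+(\Tr A)^2}{N(N+1)}.
\end{equation}

Now let $\Tr A=0$ and take $z=i$. With $\ell(x):=-\log(1-ix)$ for real $x$, Eq.~\eqref{eq:identity} reads
\begin{equation}\label{eq:ell}
\E\big[e^{N\ell(u)}\big]=e^{\Tr\ell(A)}.
\end{equation}
We expand $\ell$ to first order on the left and to second order on the right. Since $|\ell''|\le1$ and $|\ell'''|\le2$,
\[
|\ell(x)-ix|\le\frac{x^2}{2},\qquad
\Big|\ell(x)-ix+\frac{x^2}{2}\Big|\le\frac{|x|^3}{3}.
\]
Moreover $\mathrm{Re}\,\ell\le0$, and $|e^w-e^{w'}|\le|w-w'|$ in the closed left half-plane. So the left side of \eqref{eq:ell} is within $\frac N2\E[u^2]\le\frac1{2N}\Tr A^2$ of $\E[e^{iNu}]$, and the right side is within $\frac13\|A\|\Tr A^2$ of $e^{-\frac12\Tr A^2}$. For every traceless hermitian $A$, we thus have
\begin{equation}\label{eq:master}
\Big|\,\E\big[e^{iNu}\big]-e^{-\frac12\Tr A^2}\Big|
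\le\Big(\frac1{2N}+\frac{\|A\|}{3}\Big)\Tr A^2 .
\end{equation}

Finally, choose $A=\sqrt{M/N}\,a_0\otimes\id$. Then $Nu=\Tr aR_v$ and $\Tr A^2=\Tr a_0^2$, so \eqref{eq:master} is \eqref{eq:main}. This completes the proof of the GUE limit.

The mean and the variance \eqref{eq:var} follow from \eqref{eq:two} with $A=a\otimes\id$. The bound \eqref{eq:cum}, which is not needed for the limit, comes from differentiating \eqref{eq:volume} once (Supplementary Material, B).

{\bf Fluctuations in an energy shell.--}
The tensor product played no role in \eqref{eq:master}, so we may apply it within the shell, with $\Omega$ in place of $N$. Let $\hat a:=(a-\Tr a\bar\rho)\otimes\id$ and $A:=P\hat aP/\sqrt\Omega$. Then $\Tr A=0$, $\|A\|\le2\|a\|/\sqrt\Omega$ and $\Omega u=\Tr aY_v$. Also,
\[
\Omega\Tr A^2=\Tr P\hat a^2-\Tr P\hat a(\id-P)\hat aP=\Omega\,Q(a).
\]
This proves \eqref{eq:shell}. The mean and variance follow from \eqref{eq:two}; they are well known, see e.g.\ \cite{ReimannGemmer}. The cumulant bound is \eqref{eq:cumA} below, applied to $P(a\otimes\id)P$.

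To reach the Gibbs state we make the two thermodynamic assumptions of \cite{BBJ}. First, the interaction is neglected: $H_V=H_v+H_{V\setminus v}$. In an eigenbasis $H_v|j\rangle=E_j|j\rangle$, the projector on the shell $[\mathcal E,\mathcal E+\delta\mathcal E)$ is then
\[
P=\sum_j|j\rangle\langle j|\otimes\Pi_j ,
\]
where $\Pi_j$ projects on the bath energies in $[\mathcal E-E_j,\mathcal E-E_j+\delta\mathcal E)$. Second, the bath obeys Boltzmann's relation: as $V\to\infty$ at fixed $v$, we have $\Omega\to\infty$ and
\begin{equation}\label{eq:boltzmann}
\frac{\Tr\Pi_j}{\Omega}\to p_j:=\frac{e^{-\beta E_j}}{\sum_ke^{-\beta E_k}}.
\end{equation}
Equivalently, $\bar\rho\to\rG$.

If $a$ commutes with $H_v$, then $a\otimes\id$ commutes with $P$, and the last term of \eqref{eq:Q} vanishes. Hence $\Tr aY_v$ converges to a centred Gaussian of variance
\begin{equation}\label{eq:QG}
Q_{\mathrm{Gibbs}}(a):=\Tr a^2\rG-(\Tr a\rG)^2,
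\end{equation}
as stated in \cite{BBJ}. For $a$ of rank $r$, the Cauchy-Schwarz inequality bounds the subtracted term by $r\max_jp_j$ times the first. It can therefore be dropped in the subsequent limit $v\to\infty$ whenever $r\max_jp_j\to0$.

For general $a$, put $w_{jk}:=\Tr(\Pi_j\Pi_k)/\Omega$. Inserting the expression of $P$ in $Q(a)=\Tr A^2$ gives
\begin{equation}\label{eq:w}
Q(a)=\sum_{j,k}w_{jk}|a_{jk}|^2-(\Tr a\bar\rho)^2 .
\end{equation}
If the $w_{jk}$ converge, \eqref{eq:shell} shows that the whole matrix $Y_v$ has a Gaussian limit, whose covariance is the limit of \eqref{eq:w}. Formula \eqref{eq:QG} corresponds to the weights $\frac12(p_j+p_k)$, whereas $w_{jk}\le\min(w_{jj},w_{kk})\to\min(p_j,p_k)$. So, in all cases,
\[
\limsup_{V\to\infty}Q(a)\le Q_{\mathrm{Gibbs}}(a)-\frac12\sum_{j,k}|p_j-p_k|\,|a_{jk}|^2 .
\]
For $\beta\neq0$, the limiting variance is thus \eqref{eq:QG} if and only if $[a,H_v]=0$. The discrepancy arises in the derivation of Eq.~(20) of \cite{BBJ}, where the projector between the two factors of $a$ is omitted.

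The centring also needs care. Replacing $\bar\rho$ by $\rG$ in $Y_v$ leaves the limit unchanged exactly when the error in \eqref{eq:boltzmann} is $o(\Omega^{-1/2})$. This is so if \eqref{eq:boltzmann} is treated as an equality, as in \cite{BBJ}, but it fails for free qubits. Both effects are illustrated in the Supplementary Material, C.

{\bf Conclusion.--}
For a uniform pure state, the determinant that approximates $\E[e^{Nu}]$ in \cite{BBJ} is the exact value of $\E[(1-u)^{-N}]$ when $\|A\|<1$, because both measure the same ellipsoid. The GUE limit then comes down to Taylor's formula for a logarithm. The resulting bound involves only the dimension, the norm of the observable and the trace of its square, which is why it applies equally to fixed sub-systems, growing sub-systems and energy shells.

\clearpage
\onecolumngrid

\centerline{\Large\bf Supplementary Material}
\bigskip

{\bf A- Generating functions and moments}
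\medskip

In \cite{BBJ} the limit is expressed through $\E[e^{\Tr aR_v}]$. This form requires one more inequality. Let $A$ be traceless and hermitian, and let $t$ be real with $|t|\,\|A\|\le\frac12$. Since $e^x\le(1-x)^{-1}\le e^{x+x^2}$ for $|x|\le\frac12$, Eq.~\eqref{eq:identity} gives
\begin{equation}\label{eq:subgauss}
\E\big[e^{tNu}\big]\le\E\big[(1-tu)^{-N}\big]=\frac1{\Det(\id-tA)}\le e^{t^2\Tr A^2}.
\end{equation}
Suppose that $M/N\to0$ and $\Tr a_0^2\to s^2<\infty$, and take $A=\sqrt{M/N}\,a_0\otimes\id$. Then $\|A\|\to0$, so \eqref{eq:subgauss} eventually applies to each real $t$. The exponential of $\Tr aR_v$, and each power of $\Tr aR_v$, are therefore bounded in $L^2$, hence uniformly integrable. Their expectations converge to the Gaussian ones, and in particular
\begin{equation}
\E\big[e^{\Tr aR_v}\big]\to e^{s^2/2}.
\end{equation}
If $M\to\infty$ and $a$ is a fixed hermitian matrix completed by zeros, then $s^2=\Tr a^2$. This is Eq.~(14) of \cite{BBJ}.

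At fixed $M$ we may also take $a$ complex, since $|e^{\Tr aR_v}|$ depends only on the hermitian part of $a$. By \eqref{eq:GUE} and \eqref{eq:subgauss}, the entire functions $a\mapsto\E[e^{\Tr aR_v}]$ converge pointwise to $e^{\frac12\Tr a_0^2}$ and are locally uniformly bounded. By Cauchy's estimates, the convergence is uniform on compact sets.

The same proof covers the singular case of \cite{BBJ}, in which $L=N/M$ stays fixed. Take $A=a\otimes\id$, with $a$ a fixed hermitian matrix completed by zeros. Eq.~\eqref{eq:ell} does not require $\Tr A=0$, and $N\,\E[u^2]=O(1/N)$ by \eqref{eq:two}. Expanding only its left side gives
\begin{equation}
\E\big[e^{iN\Tr a\rho_v}\big]=\Det(\id-ia)^{-L}+O(1/N).
\end{equation}

\bigskip
{\bf B- Higher cumulants}
\medskip

We prove that, for every hermitian $A$ on $\mathbb C^N$ and $u=\Tr A\rho$,
\begin{equation}\label{eq:cumA}
|\kappa_p(u)|\le C_p\,\|A\|^p/N^{p-1}.
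\end{equation}
The choice $A=a\otimes\id$ gives \eqref{eq:cum}. This order in $N$ is known from the Weingarten calculus \cite{Collins}. We obtain it from a loop equation, of the kind used for unitary integrals in \cite{CGM}, which here is simply the derivative of \eqref{eq:volume}.

Differentiating \eqref{eq:volume} with respect to $B$ gives $N\,\E[\rho\,(\Tr B\rho)^{-N-1}]=B^{-1}/\Det B$. For $B=\id-zA$, this says
\[
N(\id-zA)\,\E\big[\rho\,(1-zu)^{-N-1}\big]=\E\big[(1-zu)^{-N}\big]\,\id .
\]
Take the coefficient of $z^n$ and divide by $\binom{N+n-1}{n}$:
\begin{equation}\label{eq:momrec}
(N+n)\,\E[\rho\,u^n]=\E[u^n]\,\id+nA\,\E[\rho\,u^{n-1}].
\end{equation}
Let $Z(t):=\E[e^{tu}]$ and $\sigma(t):=\E[\rho\,e^{tu}]/Z(t)=\sum_n\sigma_nt^n$, for $t$ near zero. Since $Z'/Z=\Tr A\sigma$, we have $\kappa_{n+1}(u)=n!\,\Tr A\sigma_n$. Summing \eqref{eq:momrec} against $t^n/n!$ yields $(N+t\partial_t)(Z\sigma)=Z\,\id+tAZ\sigma$, that is,
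\[
N\sigma+t\sigma'=\id+t\,(A-\Tr A\sigma)\,\sigma .
\]
Hence $\sigma_0=\id/N$ and, for $n\ge1$,
\begin{equation}\label{eq:rec}
(N+n)\,\sigma_n=A\sigma_{n-1}-\sum_{j+k=n-1}\sigma_j\Tr A\sigma_k .
\end{equation}
In trace norm, $\|\sigma_0\|_1=1$, and both $\|A\sigma_k\|_1$ and $|\Tr A\sigma_k|$ are at most $\|A\|\,\|\sigma_k\|_1$. By induction,
\[
\|\sigma_n\|_1\le c_n\Big(\frac{\|A\|}{N}\Big)^n,\qquad\text{where}\quad c_0=1,\quad c_n=c_{n-1}+\sum_{j+k=n-1}c_jc_k .
\]
This proves \eqref{eq:cumA}, with $C_p=(p-1)!\,c_{p-1}$. The recursion also computes the cumulants exactly. For traceless $A$ it gives $\kappa_3(u)=2\Tr A^3/[N(N+1)(N+2)]$, in agreement with \cite{BBJ}.

\bigskip
{\bf C- Two examples of energy shells}
\medskip

Take $V$ qubits, with $V$ a multiple of $3$ and $H_V=n_1+\dots+n_V$, where $n_x\in\{0,1\}$ is the occupation of site $x$. Let the shell be the eigenspace of energy $V/3$, so that $\Omega=\binom{V}{V/3}$. Let the sub-system consist of the first $v\ge2$ qubits. There is no interaction, and
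\[
\frac{\Tr\Pi_j}{\Omega}=\binom{V-v}{V/3-E_j}\Big/\binom{V}{V/3}\ \to\ \Big(\frac13\Big)^{E_j}\Big(\frac23\Big)^{v-E_j}.
\]
So \eqref{eq:boltzmann} holds with $\beta=\log2$. If $a$ flips the first qubit, then $P(a\otimes\id)P=0$, and $\Tr a\rho_v$ vanishes identically. Yet $Q_{\mathrm{Gibbs}}(a)=1$, for every $v$.

In the same model,
\[
\Tr(n_1n_2\bar\rho)-\Tr(n_1\bar\rho)\Tr(n_2\bar\rho)=-\frac{2}{9(V-1)},
\]
whereas $n_1$ and $n_2$ are uncorrelated in every Gibbs state of $H_v$. Since $\Omega$ grows exponentially with $V$, the shift $\sqrt\Omega\,(\bar\rho-\rG)$ diverges, however the temperature is adjusted.

As a second example, consider a bath with a smooth density of states. Fix $\delta\mathcal E>0$ and $\beta\neq0$. Assume that there is $c>0$ such that, for all $x<y$, the number of bath levels in $[\mathcal E+x,\mathcal E+y)$, divided by $\Omega$, tends to $c\int_x^ye^{\beta s}ds$. The windows of $\Pi_j$ and $\Pi_k$ overlap in an interval of length $(\delta\mathcal E-|E_j-E_k|)_+$, centred at $\mathcal E+\frac12(\delta\mathcal E-E_j-E_k)$. Integrating, and fixing $c$ by $\sum_jw_{jj}=1$, we find
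\begin{equation}
w_{jk}\ \to\ \sqrt{p_jp_k}\;
\frac{\sinh\big(\frac\beta2(\delta\mathcal E-|E_j-E_k|)_+\big)}{\sinh\big(\frac\beta2\,\delta\mathcal E\big)} .
\end{equation}
The Gaussian limit of $Y_v$ is then a band matrix in the energy basis, and its law depends on the width of the shell. Off-diagonal elements are computed in a similar way for chaotic eigenstates in \cite{MurthySrednicki}.

\bigskip
{\bf D- Comparison with the Wishart argument}
\medskip

That argument, given in part D of the supplement to \cite{BBJ}, represents $\psi$ as a normalised Gaussian vector. This makes $\rho_v$ a ratio of two sums of independent terms. The multivariate central limit theorem is applied to the numerator, and the random denominator is then expanded to obtain the trace constraint. This is carried out at fixed $M$. For test matrices that vary with $N$, or for a general energy shell, one would use a central limit theorem for triangular arrays instead. Convergence of moments and the rate \eqref{eq:cum} need further arguments.

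The two proofs are related, since integrating out the length of the Gaussian vector also leads to \eqref{eq:volume}. The Taylor expansion on the right of \eqref{eq:ell} and L\'evy's theorem are the steps that the Wishart argument uses inside the central limit theorem. The auxiliary variables, their independence and the limit of a ratio are not needed here: the state stays normalised throughout, and the expansion on the left of \eqref{eq:ell} accounts for the normalisation. With more work, the representation by independent variables gives convergence of densities \cite{RW}, which we have not addressed.

\end{document}
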